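# Optimal Policies for Unconditional Quantile Effects: Means Testing and the Cost of Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whom to move into treatment when the objective is an inequality-averse average of unconditional quantile effects, such as Gini welfare, under the worst selection bias allowed by a Kolmogorov–Smirnov bound. Outcomes are bounded, covariates take $K$ values, and the quantile weights are Lipschitz and smooth, with negative derivative. Suppose first that the policy may use the status quo outcome, and that eligible outcomes have bounded conditional densities and lie below the top of the distribution. Then an $\varepsilon$-optimal policy can be computed in time polynomial in $K/\varepsilon$, with a degree that depends on these bounds. If the policy may use only covariates, and the conditional distribution functions have $s$ bounded derivatives, the time is $\exp(\Theta(\varepsilon^{-1/(2s+1)}))$ up to polynomial factors. With a known status quo, overlap, and $n\ge K^2$ treated observations, the best regret of a polynomial-time rule has order $n^{-1/2}$ in the first case and $(\log n)^{-(2s+1)}$ in the second. The lower bounds require large enough density and derivative bounds, and those for covariate policies assume the gap exponential time hypothesis.

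## 1 Introduction

In this paper we ask which individuals a policy should move into treatment when its purpose is to improve the distribution of an outcome. Take a policy maker who can unionize another tenth of the workforce. Martínez-Iriarte (2023) bounds the effect of any given expansion on the unconditional quantiles of wages, allowing the newly treated to differ from the already treated. The policy maker still has to choose the expansion.

If the objective is the mean and there is no selection bias, the choice is easy: sort individuals by expected gain and treat from the top. An inequality-averse objective gives more weight to lower quantiles. The value of treating one worker then depends on the ranks that the worker passes, and these depend on who else is treated. Sorting by marginal effects need not maximize the global effect.

We show that the difficulty of this problem depends on whether the policy is *means-tested*, that is, whether it may use an individual's current outcome as well as covariates. The unionization policy in Martínez-Iriarte (2023) is of this kind. Means-tested policies form the larger class, and yet they are much easier to optimize.

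| | Means-tested policies | Covariate policies |
|---|---|---|
| Time for accuracy $\varepsilon$, up to a polynomial in $K$ | $\varepsilon^{-O(1)}$ | $\exp(\Theta(\varepsilon^{-1/(2s+1)}))$ |
| Regret with unlimited time | $\Theta(n^{-1/2})$ | $O(\sqrt{K/n})$ |
| Regret in polynomial time | $\Theta(n^{-1/2})$ | $O((\log n)^{-(2s+1)})$, and no smaller order |

The first column assumes that eligible outcomes have bounded conditional densities and occupy ranks whose weight is bounded away from zero. The second assumes $s$ bounded derivatives of the conditional CDFs, and it holds with $s=1/2$ when no smoothness is imposed. The regret rows assume a known status quo, overlap, and $K\le\sqrt n$. The lower bounds need smooth weights with negative derivative and large enough class constants. Those in the second column also assume the gap exponential time hypothesis (Gap-ETH).

The second column bears on the theory of equality-minded treatment choice. Under Gap-ETH, the rate $\sqrt{K/n}$ delivered by that theory cannot be attained in polynomial time. This is true in a randomized experiment, with any fixed number of derivatives, and with no restriction on the set of treated cells.

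Means testing helps because it limits how many people can be close to the margin of selection. A small error in the social value of income then changes the treatment of few people. We show that, as a result, a fixed number of parameters determines the optimum, however many covariate cells there are.

**Related Literature** The closest work is Kitagawa and Tetenov (2021). They maximize empirical rank-dependent welfare and obtain the minimax regret rate $\sqrt{v/n}$ over policy classes of VC dimension $v$. Kock, Preinerstorfer and Veliyev (2023), Fan, Qi and Xu (2025) and Terschuur (2025) give regret bounds for other distributional objectives. These are statistical guarantees, and we are not aware of earlier matching bounds on computation time or on polynomial-time regret. Minimizing the Gini index is known to be NP-hard in the division of indivisible goods (Aleksandrov, Ge and Walsh, 2018), which is a different problem.

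Marginal effects on unconditional quantiles are due to Firpo, Fortin and Lemieux (2009), and Kasy (2016) uses such linearizations to compare policies. Our utility function is the local utility of Machina (1982). Threshold rules under a budget appear in Bhattacharya and Dupas (2012). Kaji and Cao (2023) choose a cutoff in the untreated outcome to maximize a worst-case additive criterion.

Several of our tools are borrowed. Enumerating a few nonconcave directions goes back at least to Vavasis (1992); see also Arora, Barak and Steurer (2015). Maximizing a convex quadratic over a cube is a standard hard problem (see Briët, Regev and Saket, 2017). Lemma 2 is a margin argument in the manner of Mammen and Tsybakov (1999) and Audibert and Tsybakov (2007). That a bounded density can remove worst-case hardness is the theme of smoothed analysis (Spielman and Teng, 2004). Fixing a function at finitely many points to obtain a contraction resembles the determining nodes of Foias and Temam (1984).

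**Notation** We write $\|\cdot\|$ for the norm of $L^2[0,1]$, $\|\cdot\|_\infty$ for the supremum norm, and $y\wedge t$ for the minimum. Constants depend only on $\delta$, $c$, $w$ and the constants in the assumptions in force. They never depend on $K$, $n$ or $\varepsilon$. Proofs are in Appendix A.

## 2 Counterfactual Policies and Worst-Case Welfare

Potential outcomes lie in $[0,1]$. The observed outcome $Y$ has CDF $F_Y$, and $D$ is the current treatment status. Some or all of the untreated are *eligible*. They fall into covariate cells $x=1,\dots,K$ with population shares $m_x>0$.

Let $F_{0x}$ be the CDF of $Y$ among the eligible in cell $x$, and let $F_{1x}:=F_{Y|D=1,X=x}$. The measure $\mu(\{x\}\times dy):=m_x\,dF_{0x}(y)$ describes the eligible. For $a\in\mathbb R^K$, put $\|a\|_m^2:=\sum_x m_xa_x^2$.

Fix rational numbers $\delta\in(0,1)$ and $c\in[0,1)$. We consider populations with $\sum_x m_x>\delta$.

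**Definition 1 (Policies).** A *means-tested policy* is a measurable treatment probability $\pi(x,y)\in[0,1]$ with $\int\pi\,d\mu=\delta$. It is a *covariate policy* if it does not depend on $y$.

Define
$$
A_\pi(v):=\int\pi(x,y)\,1\{y\le v\}\,d\mu,\qquad B_\pi(v):=\int\pi(x,y)\,F_{1x}(v)\,d\mu .
$$
Thus $A_\pi/\delta$ is the current distribution of the newly treated, and $B_\pi/\delta$ is obtained by matching them to the already treated.

Following Assumption 3 of Martínez-Iriarte (2023), the true CDF of their treated outcomes is within Kolmogorov–Smirnov distance $c$ of $B_\pi/\delta$. We use the same $c$ for all policies under comparison and evaluate each at its own worst case. The pointwise largest counterfactual CDF on $[0,1]$ is then
$$
F_\pi:=F_Y-A_\pi+\min\{B_\pi+\delta c,\ \delta\}. \tag{1}
$$

**Assumption 1 (Weights).** The function $w:[0,1]\to[0,\infty)$ is nonincreasing and $L$-Lipschitz, with $L>0$ and $\bar w:=w(0)>0$.

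We call $w$ *strictly inequality averse* if it is also infinitely differentiable on $(0,1)$ with $w'<0$. Only the lower bounds use this property.

With $\Lambda(v):=\int_v^1w$, worst-case welfare is
$$
V(\pi):=\int_0^1w(\tau)F_\pi^{-1}(\tau)\,d\tau=\int_0^1\Lambda(F_\pi(y))\,dy. \tag{2}
$$
Up to a constant, this is the smallest possible $w$-weighted average of the global quantile effects. A policy is *$\varepsilon$-optimal* if its welfare is within $\varepsilon$ of the maximum over its class.

**Example 1 (Gini welfare).** The weights $w(\tau)=k(1-\tau)^{k-1}$, $k\ge2$, are strictly inequality averse. For $k=2$, welfare is the mean times one minus the Gini coefficient.

**Definition 2 (Scores and Rankings).** For a bounded measurable function $u$ and $t\in[0,1]$, the *score* is
$$
S_{u,t}(x,y):=\int u(v\wedge t)\,dF_{1x}(v)-u(y).
$$
A *ranking* for a score $S$ is a policy that maximizes $\int S\pi\,d\mu$ over the class in use.

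A ranking treats those with the highest scores until the share $\delta$ is reached. For covariate policies, scores are first averaged within cells. Each policy has its own score $S_\pi:=S_{u_\pi,t_\pi}$, where
$$
u_\pi(y):=\int_0^yw(F_\pi(v))\,dv,\qquad t_\pi:=\inf\{y\in[0,1]:B_\pi(y)\ge\delta(1-c)\}.
$$

**Lemma 1.** *Under Assumption 1, any two policies satisfy*
$$
V(\pi')\ge V(\pi)+\int S_\pi\,(\pi'-\pi)\,d\mu. \tag{3}
$$
*Each class contains an optimal policy, and every optimal policy is a ranking for its own score.*

An optimal policy therefore selects on gains in a concave utility, as in a generalized Roy model. Selection bias caps treated outcomes at $t_\pi$. The difficulty is that the utility depends on the policy, and many policies may be rankings for their own scores.

**Remark 1 (Marginal effects).** Let $c=0$, $t=1$ and $u'=w(F_Y)$. If $F_Y$ has a positive density $f_Y$ and quantiles $q_\tau$, then
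$$
S_{u,1}(x,y)=\int_0^1w(\tau)\,\frac{1\{y\le q_\tau\}-F_{1x}(q_\tau)}{f_Y(q_\tau)}\,d\tau .
$$
This is the weighted marginal effect of treating $(x,y)$. By (A.4) below with $g=F_Y$, ranking on it loses at most $L\delta^2/2$. For $c=0$, our computational results concern the cost of closing this gap.

In statements about running time, the shares are rational, and $w$ and the CDFs can be evaluated to any requested precision in polynomial time. Computing a ranking or evaluating $V$ to the accuracy we need takes time polynomial in $K/\varepsilon$ and the input length. We describe these operations as exact and discuss rounding in Appendix B.

## 3 Means-Tested Policies

**Assumption 2 (Dispersed Outcomes).** For some $\bar y$, every $F_{0x}$ is supported in $[0,\bar y]$ and has a density bounded by $\rho\,w(F_Y(\bar y))$, where $\rho$ is a known constant.

For Gini welfare, the assumption holds if the conditional densities are bounded and a positive fraction of the population earns more than every eligible worker. It does not restrict the treated distributions.

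Let $d:=\lceil16L\rho\rceil$ and $\eta:=\sqrt{\varepsilon/\rho}/14$. A *guess* consists of numbers $U_1,\dots,U_{d-1}\in\eta\mathbb Z\cap[0,\bar w]$ and a cap $t\in(\eta/\bar w)\mathbb Z\cap[0,1]$. Set $U_0=0$. For each guess, start from any policy $\pi_0$ and repeat the following two steps.

1. For $y\in[j/d,(j+1)/d)$, with the last interval closed, set
$$
u_{i+1}(y):=U_j+\int_{j/d}^y w(F_{\pi_i}(v))\,dv .
$$
2. Let $\pi_{i+1}$ be a ranking for $S_{u_{i+1},t}$.

Stop after computing $\pi_{i+1}$ for the first $i$ with $2^{-i}\le8\rho\eta$. Return the final policy with the highest welfare across guesses.

**Theorem 1 (Computing Means-Tested Policies).** *Let Assumptions 1 and 2 hold.*

*(i) Every optimal means-tested policy treats, up to a null set, those whose outcome is below a cutoff specific to their cell.*

*(ii) For $\varepsilon\le1/2$, the procedure above returns an $\varepsilon$-optimal means-tested policy after at most $C\varepsilon^{-d/2}\log(1/\varepsilon)$ rankings. For fixed $\rho$, its running time is polynomial in $K/\varepsilon$.*

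The number of rankings does not depend on $K$, and $V$ need not be concave in the cutoffs. We have not optimized $d$, which can be large.

**Remark 2 (Persistence).** The proof uses Assumption 2 only to make the score strictly decreasing in $y$ with a bounded density in each cell. It therefore also covers a benchmark $F_1(\cdot|x,y)$ that depends on the current outcome. Suppose this benchmark is $\ell$-Lipschitz in $y$ in the Wasserstein-1 distance, with $\bar w\ell<w_*:=w(F_Y(\bar y))$. Each score $S_\pi$ then decreases at rate at least $w_*-\bar w\ell$, and Theorem 1 holds with $\rho$ replaced by $\rho w_*/(w_*-\bar w\ell)$.

## 4 Covariate Policies

**Assumption 3 (Smoothness).** Either $s=1/2$, which imposes no restriction, or $s$ is a positive integer and all $F_{0x}$ and $F_{1x}$ have $s$-th derivatives on $[0,1]$ bounded by a known constant $M$.

The sharp lower bound uses the following conjecture of Dinur (2016) and Manurangsi and Raghavendra (2017), in its randomized form.

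**Assumption 4 (Gap-ETH).** There are $\gamma,\beta>0$ for which no randomized algorithm with running time $O(2^{\beta q})$ solves the following problem with probability at least $2/3$. Given a 3-CNF formula with $q$ clauses, distinguish the case in which it is satisfiable from the case in which every assignment satisfies at most $(1-\gamma)q$ clauses.

By the PCP theorem (Arora et al., 1998), this problem is NP-hard for some $\gamma>0$.

**Theorem 2 (Computing Covariate Policies).** *Let Assumption 1 hold, and consider the populations that satisfy Assumption 3.*

*(i) For $\varepsilon\le1/2$, an $\varepsilon$-optimal covariate policy can be computed in time*
$$\mathrm{poly}(K/\varepsilon)\exp\big(C\varepsilon^{-1/(2s+1)}\big).$$

*(ii) Let $w$ be strictly inequality averse and, if $s\ge1$, let $M$ be large enough. Under Assumption 4, there is $C'>0$ such that no randomized algorithm with running time*
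$$\mathrm{poly}(K/\varepsilon)\exp\big(C'\varepsilon^{-1/(2s+1)}\big)$$
*returns an $\varepsilon$-optimal covariate policy with probability at least $2/3$ for all these populations and all $\varepsilon$. Assuming only $\mathrm P\ne\mathrm{NP}$, no deterministic algorithm does so in time $\mathrm{poly}(K/\varepsilon)$.*

The exponent arises as follows. The counterfactual CDFs lie in an ellipsoid whose $j$-th axis has order at most $j^{-s-1/2}$. An error in guessing the optimal CDF costs its square, so only $N\asymp\varepsilon^{-1/(2s+1)}$ axes matter. Conversely, these $N$ axes leave room to encode a formula with order $N$ clauses.

**Remark 3.** For $s\ge1$, the populations constructed for part (ii) satisfy Assumption 2 with a fixed $\rho$. The two policy classes thus differ in difficulty on the same populations.

**Remark 4.** When $c=0$, all policies in the construction yield the same mean, so part (ii) also applies to minimizing the Gini coefficient. For $c=0$ the construction also works without the constraint on the treated share.

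**Remark 5.** Theorem 1(ii) needs some dispersion. If all eligible individuals have the same current outcome, the two classes coincide. For strictly inequality-averse weights there is then no algorithm polynomial in $K/\varepsilon$ unless $\mathrm P=\mathrm{NP}$. This is shown at the end of the proof of Theorem 2.

## 5 Estimation

We now suppose that the policy maker knows the population to which the policy will apply, but must estimate the treated distributions.

**Assumption 5 (Sampling).** The shares $m_x$ and the CDFs $F_{0x}$ and $F_Y$ are known. We observe $n$ independent pairs $(X_i,Y_i)$ with $Y_i|X_i=x\sim F_{1x}$ and $\Pr(X_i=x)=p_x\ge\omega m_x$, for a constant $\omega\in(0,1]$.

Let $\hat F_{1x}$ be the empirical CDF in cell $x$, or any fixed CDF on $[0,1]$ if the cell is empty. Let $\hat V$ be (2) computed with these estimates. The *regret* of a rule $\hat\pi$ is $\max_\pi V(\pi)-EV(\hat\pi)$, with the maximum taken over the class in which the rule chooses.

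**Theorem 3 (Learning Means-Tested Policies).** *Let Assumptions 1 and 5 hold, and consider the populations that satisfy Assumption 2.*

*(i) There is a rule, computable in time polynomial in $n$ and $K$, with regret at most $C(n^{-1/2}+K/n)$.*

*(ii) If $w$ is strictly inequality averse and $\rho$ is large enough, every rule has worst-case regret at least $C'n^{-1/2}$ for large $n$, where $C'>0$. This holds even for $K=2$ and with unlimited computing time.*

**Theorem 4 (Learning Covariate Policies).** *Let Assumptions 1 and 5 hold, and consider the populations that satisfy Assumption 3 and have $K\le\sqrt n$.*

*(i) A maximizer of $\hat V$ has regret at most $C\sqrt{K/n}$.*

*(ii) There is a rule, computable in time polynomial in $n$, with regret at most $C(\log n)^{-(2s+1)}$.*

*(iii) Let $w$ and $M$ be as in Theorem 2(ii). Under Assumption 4, no polynomial-time rule has worst-case regret $o((\log n)^{-(2s+1)})$. Assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, none has worst-case regret $O(n^{-a})$ for any $a>0$.*

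Theorem 4(i) is the counterpart of the Kitagawa–Tetenov bound and is included for comparison.

## 6 Conclusion

We have studied the choice of an expansion of treatment under an inequality-averse objective and bounded selection bias. When current outcomes are dispersed and may be used for targeting, polynomial time suffices to reach the minimax regret rate for $K\le\sqrt n$. When only covariates may be used, the best polynomial-time rate is logarithmic under Gap-ETH, and smoothness only changes the power of the logarithm.

These are worst-case results, and a particular population may be much easier. They also hold $c$ fixed. Selecting on the current outcome can increase selection bias, as Martínez-Iriarte (2023) illustrates, so a welfare comparison between the two classes may call for a different $c$ in each.

## Appendices

### A Proofs

**Proof of Lemma 1.** For $t\in[0,1]$, let
$$
f_{\pi,t}:=F_Y-A_\pi+(B_\pi+\delta c)1_{[0,t)}+\delta1_{[t,1]} .
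$$
Since $B_\pi$ is nondecreasing and right-continuous, (1) gives
$$
F_\pi\le f_{\pi,t},\quad\text{with equality for }t=t_\pi. \tag{A.1}
$$
For Lipschitz $u$, we have $\int_0^1u'(v)1\{y\le v\}\,dv=u(1)-u(y)$ and $\int_0^tu'F_{1x}=u(t)-\int u(v\wedge t)\,dF_{1x}(v)$. All policies have mass $\delta$, so
$$
-\int_0^1u'\,(f_{\pi',t}-f_{\pi,t})=\int S_{u,t}\,(\pi'-\pi)\,d\mu. \tag{A.2}
$$

Extend $w$ continuously by constants outside $[0,1]$, and put $\Phi(f):=\int_0^1\Lambda(f)$. The function $\Lambda$ is nonincreasing and convex, and $\Lambda'=-w$ is $L$-Lipschitz. Hence
$$
0\le\Phi(f)-\Phi(g)+\int_0^1w(g)(f-g)\le\tfrac L2\|f-g\|^2. \tag{A.3}
$$
By (A.1), $V(\pi')\ge\Phi(f_{\pi',t_\pi})$. Apply the first inequality in (A.3) with $g=F_\pi=f_{\pi,t_\pi}$, and then (A.2). This proves (3).

Each policy class is sequentially compact in the weak-star topology of $L^\infty(\mu)$. Along a convergent sequence, $A_\pi$ and $B_\pi$ converge pointwise, so $V$ converges by dominated convergence. A maximizer therefore exists. By (3), it must maximize the integral of its own score. ∎

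We record one more consequence. Let $g\in L^2$ and $u'=w(g)$, and let $\pi$ be a ranking for $S_{u,t}$. For every $\pi'$ in the same class, (A.1)–(A.3) give
$$
\begin{aligned}
V(\pi)&\ge\Phi(g)-\int w(g)(f_{\pi,t}-g)\\
&\ge\Phi(g)-\int w(g)(f_{\pi',t}-g)\\
&\ge\Phi(f_{\pi',t})-\tfrac L2\|f_{\pi',t}-g\|^2 .
\end{aligned}\tag{A.4}
$$

Under Assumption 2, let $w_*:=w(F_Y(\bar y))$. Let $\mathcal U$ be the set of Lipschitz functions with $u(0)=0$, $0\le u'\le\bar w$, and $u'\ge w_*$ on $[0,\bar y]$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and consider means-tested policies.*

*(i) Every policy has $u_\pi\in\mathcal U$.*

*(ii) Let $u\in\mathcal U$, and let $\pi$ be a ranking for $S=S_{u,t}$. Let $\pi'$ be a ranking for any score $S'$ with $|S'-S|\le e_x$ on cell $x$. With $\Delta_x:=\int|\pi-\pi'|\,dF_{0x}$,*
$$
\|\Delta\|_m\le4\rho\|e\|_m,\qquad\int S(\pi-\pi')\,d\mu\le4\rho\|e\|_m^2 .
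$$

**Proof.** (i) The function $F_Y-A_\pi$ is nondecreasing, and $A_\pi(\bar y)=\delta$. So $F_\pi\le F_Y(\bar y)$ on $[0,\bar y]$, which gives $u_\pi'\ge w_*$ there.

(ii) For any $\lambda$ and $r>0$, the set $\{y\in[0,\bar y]:|S(x,y)-\lambda|\le r\}$ is an interval of length at most $2r/w_*$. Therefore
$$
\int1\{|S(x,y)-\lambda|\le r\}\,dF_{0x}(y)\le2\rho r. \tag{A.5}
$$
In particular $S$ has no atoms, and $\pi=1\{S>\lambda\}$ almost everywhere for some $\lambda$. Both policies have mass $\delta$, so
$$
\begin{aligned}
\int S(\pi-\pi')\,d\mu&=\int|S-\lambda|\,|\pi-\pi'|\,d\mu\\
&\ge\sum_xm_x\int_0^\infty(\Delta_x-2\rho r)_+\,dr=\frac{\|\Delta\|_m^2}{4\rho}.
\end{aligned}
$$
Since $\pi'$ is a ranking for $S'$, the left side is at most $\int(S-S')(\pi-\pi')\,d\mu\le\|e\|_m\|\Delta\|_m$. Both claims follow. ∎

**Proof of Theorem 1.** Let $\pi^*$ be optimal, with utility $u^*$, cap $t^*$ and score $S^*$. By Lemmas 1 and 2(i), it is a ranking for a score that is strictly decreasing in $y$ on $[0,\bar y]$. This proves (i).

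Some guess satisfies $|U_j-u^*(j/d)|\le\eta$ for all $j$ and $|t-t^*|\le\eta/\bar w$. Consider the iteration for this guess. Let $D_i\le1$ be the distance $\|\Delta\|_m$ between $\pi_i$ and $\pi^*$.

The difference $\pi_i-\pi^*$ integrates to zero, and the integrands defining $A$ and $B$ lie in $[0,1]$. Each of $A$ and $B$ therefore differs between the two policies by at most $\frac12\int|\pi_i-\pi^*|\,d\mu\le D_i/2$. Hence $\|F_{\pi_i}-F_{\pi^*}\|_\infty\le D_i$.

The integral in Step 1 runs over a length of at most $1/d$. It follows that
$$
\|u_{i+1}-u^*\|_\infty\le\eta+\frac{LD_i}d,\qquad\|S_{u_{i+1},t}-S^*\|_\infty\le3\eta+\frac{2LD_i}d. \tag{A.6}
$$
Lemma 2(ii) and $d\ge16L\rho$ give
$$
D_{i+1}\le12\rho\eta+D_i/2,\qquad\text{so}\qquad D_i\le24\rho\eta+2^{-i}.
$$
At the last step $D_i\le32\rho\eta$, so the score error in (A.6) is at most $7\eta$. By (3) and Lemma 2(ii),
$$
V(\pi^*)-V(\pi_{i+1})\le\int S^*(\pi^*-\pi_{i+1})\,d\mu\le196\rho\eta^2=\varepsilon .
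$$
There are at most $(\bar w/\eta+1)^d$ guesses, and each uses $O(\log(1/\varepsilon))$ rankings. ∎

**Proof of Theorem 2(i).** Fix $t$, and let $h_x:=F_{0x}-F_{1x}1_{[0,t)}$. For a covariate policy,
$$
f_{\pi,t}=f^0_t-T\pi,\qquad T\pi:=\sum_xm_x\pi_xh_x,
$$
where $f_t^0$ does not depend on $\pi$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $T:(\mathbb R^K,\|\cdot\|_m)\to L^2$, continued by zeros.

*Step 1: Singular values.* Divide $[0,1]$ into $k$ equal intervals and add the breakpoint $t$. Let $P$ project onto the piecewise polynomials of degree less than $\lceil s\rceil$. Its rank is at most $k':=\lceil s\rceil(k+1)$, and
$$
\|h_x-Ph_x\|^2\le Ck^{-2s}.
$$
For integer $s$, this is Taylor's theorem. For $s=1/2$, the oscillations of a CDF over the intervals sum to at most one, so its squared distance from the step functions is at most $1/k$.

The singular value decomposition gives the best approximation of each rank in Hilbert–Schmidt norm. Therefore
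$$
k'\sigma_{2k'}^2\le\sum_{j>k'}\sigma_j^2\le\sum_xm_x\|h_x-Ph_x\|^2\le Ck^{-2s}.
$$
Together with $\sigma_1\le1$, this gives $\sigma_j\le C_0j^{-s-1/2}$ for all $j$.

Let $\eta^2:=\varepsilon/(2L)$, and let $N$ be the least integer with $C_0N^{-s-1/2}\le\eta/2$. Then $N=O(\varepsilon^{-1/(2s+1)})$ and
$$
\sigma_j\le r_j:=\eta(N/j)^{s+1/2},\qquad j\le N. \tag{A.7}
$$
We use smoothness only through (A.7). It remains true if $T$ is perturbed by at most $\eta/2$ in operator norm.

*Step 2: A net.* Take the first $N$ left singular functions as coordinates, completing the orthonormal system if necessary. Since $\|\pi\|_m\le1$, the coordinates of $T\pi$ lie in the ellipsoid $E$ with semi-axes $r_j\ge\eta$. The remainder of $T\pi$ has norm at most $\eta$.

Let $\mathcal N$ be the set of points of $(\eta/\sqrt N)\mathbb Z^N$ in $\frac32E$. Rounding to this lattice moves a point by at most $\eta/2$. So for every policy some $v\in\mathcal N$ satisfies $\|T\pi-v\|^2\le2\eta^2$.

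The lattice cubes centered at $\mathcal N$ lie in $2E$, and the unit ball of $\mathbb R^N$ has volume at most $(5/\sqrt N)^N$. Hence
$$
|\mathcal N|\le10^N(N^N/N!)^{s+1/2}\le e^{CN}.
$$
The set can be listed one coordinate at a time, at polynomial cost per point, because every admissible initial segment can be completed by zeros.

*Step 3: The algorithm.* Let $t$ range over a grid of mesh $\varepsilon/(2\bar w)$. For each $t$ and each $v\in\mathcal N$, compute a ranking for $S_{u,t}$ with $u'=w(f_t^0-v)$. Return the best of these rankings.

Let $\pi^*$ be optimal. For the grid point $t$ nearest to $t_{\pi^*}$, we have $\Phi(f_{\pi^*,t})\ge V(\pi^*)-\varepsilon/2$. By (A.4) and Step 2, one of the rankings has welfare at least $V(\pi^*)-\varepsilon/2-L\eta^2=V(\pi^*)-\varepsilon$. ∎

**Proof of Theorem 2(ii).** Take a 3-CNF formula with $q$ clauses, and put $\gamma':=\gamma/40$.

*Step 1: A quadratic form.* We use the standard reduction to not-all-equal constraints. Represent truth values by $\pm1$, so that a literal is $\pm z_i$. Add a variable $z_0$, whose value is read as "false". For each clause with literals $l_1,l_2,l_3$, add a new variable $z'$ and form the triples $(l_1,l_2,z')$ and $(-z',l_3,z_0)$.

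If the clause is satisfied, $z'$ can be chosen so that neither triple is constant. Otherwise exactly one triple is constant, whatever the value of $z'$. The three squared pairwise differences in a triple sum to $0$ if it is constant and to $8$ otherwise.

These differences give $6q$ linear forms, each a sum of two signed occurrences of variables. Add copies of $z_0-z_0$ until their number $N$ is a power of two, with $N<12q$. Call the forms $\ell_1,\dots,\ell_N$, and define
$$
Q(z):=\frac1{4N}\sum_{k=1}^N\ell_k(z)^2\in[0,1]\qquad\text{for all }z_i\in[-1,1].
$$
By convexity, $Q$ is maximized at a vertex. Its maximum is $4q/N$ if the formula is satisfiable. If at most $(1-\gamma)q$ clauses can be satisfied, its maximum is at most $(4-2\gamma)q/N<4q/N-\gamma/6$.

*Step 2: Building blocks.* Let $r:=\lceil s\rceil+1$, and fix rationals $\delta<\bar m<m'<1$. Fix a piecewise polynomial, $r$ times continuously differentiable CDF $F^\circ$ supported in $[0,1/2]$. Choose it to be affine with positive slope on a closed interval $J$ on which $0<F^\circ<1-c$. The law of a uniform variable plus $r$ small independent uniform variables will do. All endpoints and coefficients are taken rational.

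Let $H$ be the uniform CDF on $[1/2,1]$, and set $F_Y:=m'F^\circ+(1-m')H$. On $J$, the function $b:=F_Y+\delta c$ is affine with values in $(0,1)$. Shrink $J$ so that, for some $\kappa>0$,
$$
|w'+\kappa|\le\gamma'\kappa\quad\text{on a neighborhood of }b(J). \tag{A.8}
$$

Let $\psi$ be the $r$-th derivative of $(y(1-y))^{2r+1}$ on $[0,1]$, extended by zero. It is $r$ times continuously differentiable and orthogonal to polynomials of degree less than $r$. Split $J$ into $N$ equal subintervals, and let $\psi_j$ be $\psi$ with its argument rescaled to the $j$-th one. For a small constant $\alpha>0$, define $R_k$ and $\varphi_k$ as follows.

- If $s\ge1$, let $R_k:=F^\circ$ and $\varphi_k:=\alpha N^{-s}\sum_j\mathsf H_{kj}\psi_j$. Here $\mathsf H$ is the Sylvester–Hadamard matrix, whose rows are orthogonal with entries $\pm1$.
- If $s=1/2$, let $R_k$ be $F^\circ$ with all its mass in $J$ spread uniformly over the $k$-th subinterval, and let $\varphi_k:=\alpha\psi_k$.

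In the first case, the derivatives of $\varphi_k$ of orders $1,\dots,s$ are bounded by $C\alpha$. In the second, $|\varphi_k'|\le C\alpha R_k'$. So for small $\alpha$, independent of $N$, the functions $R_k$ and $R_k\pm\varphi_k$ are CDFs. For $s\ge1$ they satisfy Assumption 3 whenever $M\ge\|(F^\circ)^{(s)}\|_\infty+1$.

In both cases the $R_k$ average to $F^\circ$, and the $\varphi_k$ are orthogonal with
$$
\|\varphi_k\|^2=\alpha^2|J|\,\|\psi\|^2N^{-2s}.
$$

*Step 3: The population.* Let $\nu:=\min\{\delta,\bar m-\delta\}/2$. Suppose variable $i$ has $o_i\ge1$ occurrences in the forms, so that $\sum_io_i=2N$. Create two cells $(i,+)$ and $(i,-)$, each with share $\nu o_i/(2N)$.

For an occurrence of $i$, let $k$ be its form and $\varsigma$ its sign. The untreated CDF of cell $(i,\pm)$ is the average of $R_k$ over the occurrences of $i$. Its treated CDF is the average of $R_k\pm\varsigma\varphi_k$. Add one neutral cell with share $\bar m-2\nu$ and both CDFs equal to $F^\circ$.

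Then $K\le4N+1$ and $\sum_xm_xF_{0x}=\sum_xm_xF_{1x}=\bar mF^\circ$. To obtain $F_Y$, let a share $m'-\bar m$ be already treated, with covariate probabilities $m_x/\bar m$. Let the remaining share $1-m'$ be ineligible, with CDF $H$.

For a covariate policy, put $z_i:=\pi_{i,+}-\pi_{i,-}\in[-1,1]$. Every such $z$ is attainable: take $\pi_{i,\pm}=(1\pm z_i)/2$, and treat a population share $\delta-\nu$ from the neutral cell. Moreover,
$$
G:=B_\pi-A_\pi=\frac\nu{2N}\sum_k\ell_k(z)\varphi_k,\qquad\frac\kappa2\|G\|^2=\theta\,Q(z),
$$
where $\theta=C_1N^{-(2s+1)}$ for a constant $C_1>0$. Also $\|G\|_\infty=O(1/N)$.

*Step 4: Welfare.* Outside $J$ we have $A_\pi=B_\pi=\delta F^\circ$, so $F_\pi$ does not depend on $\pi$ there. On $J$ we have $B_\pi<\delta(1-c)$, so $F_\pi=b+G$. For large $N$, Taylor's theorem and (A.8) give a constant $V_0$ with
$$
\Big|V(\pi)-V_0+\int_Jw(b)G-\theta Q(z)\Big|\le\gamma'\theta .
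$$
On each subinterval, $G$ is orthogonal to the Taylor polynomial of $w\circ b$ of degree $r-1$. Since $r>s+1/2$,
$$
\Big|\int_Jw(b)G\Big|\le CN^{-r}\|G\|\le CN^{-r-s-1/2}=o(\theta).
$$
Thus $|V(\pi)-V_0-\theta Q(z)|\le2\gamma'\theta$ for every policy once $N$ is large.

Take a rational $\varepsilon\in[\gamma'\theta/2,\gamma'\theta]$. An $\varepsilon$-optimal policy yields a vector $z$ with
$$
\max Q-\gamma/8\le Q(z)\le\max Q .
$$
By Step 1, the value $Q(z)$ distinguishes the two kinds of formula.

The population is built in polynomial time, and $\varepsilon^{-1/(2s+1)}\le Cq$. If $C'$ is small enough, the algorithm in the statement would contradict Assumption 4. With $\gamma$ taken from the PCP theorem, a deterministic algorithm polynomial in $K/\varepsilon$ would imply $\mathrm P=\mathrm{NP}$.

*Proof of Remark 5.* Use the case $s=1$, but replace every $F_{0x}$ by the point mass at zero and adjust $F_Y$ accordingly. With $G$ given by the same sum of the $\varphi_k$, we have $A_\pi=\delta$ and $B_\pi=\delta F^\circ+G$. The argument applies with $b$ replaced by
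$$
\tilde b:=\bar m-\delta+(m'-\bar m+\delta)F^\circ+\delta c, \tag{A.9}
$$
which is also affine on $J$ with values in $(0,1)$. ∎

**Two sampling bounds.** Let $n_x$ be the number of observations in cell $x$, and let $e_n^2:=\sum_xm_x\|\hat F_{1x}-F_{1x}\|^2$. Given $n_x$, the expected squared error in cell $x$ is at most $1/(n_x+1)$. The binomial distribution satisfies $E[1/(n_x+1)]\le1/(np_x)$. Together with (1) and (2), this gives
$$
Ee_n^2\le\frac K{\omega n},\qquad|\hat V(\pi)-V(\pi)|\le\bar w\|\hat B_\pi-B_\pi\|\le\bar we_n. \tag{A.10}
$$

**Proof of Theorem 3(i).** Apply Theorem 1 to $\hat V$ with $\varepsilon=n^{-1/2}$. Let $\hat u$ and $\hat t$ be the utility and cap of the resulting policy in the estimated population. Let $\hat\pi$ be a ranking for the estimated score $\hat S_{\hat u,\hat t}$. By (3), this last step does not lower $\hat V$. By Lemma 2(i), $\hat u\in\mathcal U$.

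For $(u,t)\in\mathcal U\times[0,1]$, let $a_x(u,t)$ be the fraction of cell $x$ treated by the ranking for the *true* score $S_{u,t}$. Define
$$
Z:=\sup_{u,t}\Big\|\sum_xm_xa_x(u,t)(\hat F_{1x}-F_{1x})\Big\| .
$$
The optimal policy is one of these rankings, so $\|\hat B_{\pi^*}-B_{\pi^*}\|\le Z$.

On cell $x$, the true and estimated scores differ by at most $\bar w\|\hat F_{1x}-F_{1x}\|$. By Lemma 2(ii), the fractions $\hat a$ treated by $\hat\pi$ satisfy $\|\hat a-a(\hat u,\hat t)\|_m\le4\rho\bar we_n$. The Cauchy–Schwarz inequality gives $\|\hat B_{\hat\pi}-B_{\hat\pi}\|\le Z+4\rho\bar we_n^2$. By (A.10),
$$
V(\pi^*)-V(\hat\pi)\le n^{-1/2}+2\bar wZ+4\rho\bar w^2e_n^2. \tag{A.11}
$$

It remains to bound $EZ$. Empty cells contribute at most $\sum_xm_x\Pr(n_x=0)\le K/(\omega n)$.

If two scores differ by at most $e$ everywhere, so do their thresholds $\inf\{\lambda:\mu(S>\lambda)\le\delta\}$. Their rankings then differ only where $|S-\lambda|\le2e$. By (A.5),
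$$
|a_x(u,t)-a_x(\tilde u,\tilde t)|\le4\rho\big(2\|u-\tilde u\|_\infty+\bar w|t-\tilde t|\big). \tag{A.12}
$$

Condition on the sampled covariates, fix $y$, and put $W:=\sum_{x:n_x\ge1}m_x^2/n_x$. Consider the centered process
$$
(u,t)\mapsto\sum_{x:n_x\ge1}m_xa_x(u,t)(\hat F_{1x}-F_{1x})(y).
$$
It has variance at most $W$. By Hoeffding's inequality, its increments are sub-Gaussian for $\sqrt W$ times the metric on the right side of (A.12).

Since $\mathcal U$ consists of uniformly Lipschitz functions, the logarithm of the $\zeta$-covering number in that metric is at most $C/\zeta$. Dudley's inequality bounds the $L^2$ norm of the oscillation of a sub-Gaussian process by a constant times the integral of the square root of this entropy (van der Vaart and Wellner, 1996, Corollary 2.2.5 and Theorem 2.7.1). The integral is finite, so the expected squared supremum of the process is at most $CW$.

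Integrate over $y$, and use $EW\le2\sum_xm_x^2/(np_x)\le2/(\omega n)$. This gives $EZ\le C(n^{-1/2}+K/n)$, and the claim follows from (A.10) and (A.11). ∎

**Proof of Theorem 3(ii).** Take $F^\circ$, $J$, $H$, $\bar m$ and $m'$ from the proof of Theorem 2(ii), and $\tilde b$ from (A.9). Choose nonzero smooth functions $\varphi$ and $\chi\ge0$, supported in $J$, with $\int w(\tilde b)\varphi=0$.

For a small fixed $\alpha>0$, use two cells, $+$ and $-$, with shares $\bar m/2$ and sampling probabilities $1/2$. In both cells the untreated CDF is $F_0$, uniform on $[0,\alpha^3]$. Set
$$
F_{1\pm}:=F^\circ\pm(\alpha\varphi-\vartheta\chi),\qquad F_Y:=\bar mF_0+(m'-\bar m)F^\circ+(1-m')H,
$$
where $|\vartheta|\le\alpha^{5/2}$. The known quantities do not depend on $\vartheta$. Assumption 2 holds whenever $\rho\ge1/(\alpha^3w(m'))$.

Let $z$ be the mass treated in cell $+$ minus the mass treated in cell $-$. It ranges over $[-\bar z,\bar z]$, where $\bar z=\min\{\delta,\bar m-\delta\}$. On $J$ we have $F_\pi=\tilde b+z(\alpha\varphi-\vartheta\chi)$. Outside $J$, the CDF $F_\pi$ does not depend on $\vartheta$, and it depends on $\pi$ only on $[0,\alpha^3]$. Hence, uniformly in $\pi$ and $\vartheta$,
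$$
V_\vartheta(\pi)=V_0+C_1\alpha^2z^2+C_2\vartheta z+O(\alpha^3),\qquad C_1,C_2>0 .
$$

Let $V^+(\vartheta)$ and $V^-(\vartheta)$ be the maxima over $z\ge0$ and $z\le0$. For small $\alpha$, both are attained with $|z|\ge\bar z/2$, and
$$
V^+(\vartheta)-V^-(\vartheta)=2C_2\vartheta\bar z+O(\alpha^3).
$$
This continuous function changes sign, so it vanishes at some interior point $\vartheta_0$.

The derivative $\partial_\vartheta V_\vartheta(\pi)=z\int w(F_\pi)\chi$ has the sign of $z$ and magnitude at least $C_3|z|$, with $C_3>0$. At $\vartheta_0+n^{-1/2}$, every policy with $z\le0$ therefore loses at least $C_3\bar zn^{-1/2}/2$. At $\vartheta_0-n^{-1/2}$, so does every policy with $z\ge0$.

The treated densities are bounded away from zero on $J$. The Kullback–Leibler divergence between the two laws of the sample is thus bounded in $n$. The two error probabilities of any test between them then sum to at least a positive constant, which proves the claim. ∎

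**Proof of Theorem 4.** (i) By (A.10), the regret is at most $2\bar wEe_n\le C\sqrt{K/n}$.

(ii) Run the algorithm of Theorem 2(i) on the estimated population with $\varepsilon=(\log n)^{-(2s+1)}$. Its running time is polynomial in $n$. For every $t$, the estimated operator differs from $T$ by at most $e_n$ in norm. On the event $e_n\le\eta/4$ it satisfies (A.7), so the output is $\varepsilon$-optimal for $\hat V$. By (A.10) and Markov's inequality, the regret is at most
$$
\varepsilon+2\bar wEe_n+\bar w\Pr(e_n>\eta/4)\le\varepsilon+Cn^{-1/4}+\frac C{\varepsilon\sqrt n}=O(\varepsilon).
$$

(iii) Suppose that a polynomial-time rule has worst-case regret $o((\log n)^{-(2s+1)})$. Given a formula with $q$ clauses, build the population in the proof of Theorem 2(ii), with $p_x=m_x/\bar m$.

Its CDFs are piecewise polynomial with rational coefficients. The digits of each observation can therefore be generated as the rule reads them, with negligible error in total variation. Simulating $n$ observations and running the rule takes time at most $n^k\mathrm{poly}(q)$ for some constant $k$.

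Take $n=\lceil2^{\beta q/(2k)}\rceil$. For large $q$, we have $K\le\sqrt n$, and the regret is $o(N^{-(2s+1)})=o(\theta)$. By Markov's inequality, the output is $\gamma'\theta$-optimal with probability tending to one. Step 4 of that proof then distinguishes the two kinds of formula in time $O(2^{\beta q})$, contrary to Assumption 4.

If the regret is $O(n^{-a})$, the same argument works with $n$ equal to a large fixed power of $q$. By the PCP theorem, this would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### B Numerical Precision

The algorithms integrate functions of bounded variation, locate thresholds, and compute singular value decompositions. Each operation is needed only to an accuracy polynomial in $\varepsilon/K$, which takes polynomial time.

Suppose the ranking $\pi'$ in Lemma 2 is computed with an error $\zeta$ in its objective. The same proof gives $\|\Delta\|_m\le4\rho\|e\|_m+2\sqrt{\rho\zeta}$. An error $\zeta=O(\eta^2)$, or an error $O(\eta)$ in the utilities, therefore leaves the contraction factor in Theorem 1 unchanged. It is absorbed by reducing $\eta$ by a constant factor. For the final ranking in Theorem 3, $\zeta=1/n$ suffices.

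In Theorem 2(i), replacing the CDFs by step functions on a grid of mesh $\zeta$ changes $V$ by at most $3\bar w\zeta$ and $T$ by at most $2\sqrt\zeta$. An approximate singular value decomposition amounts to a further small perturbation of $T$. Both are covered by the slack in (A.7), and an error in the objective of a ranking is simply added to the loss in (A.4).
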